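# Non-SOS Positivstellensätze for polynomial matrix inequalities without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo recently introduced positivity certificates for compact sets defined by a polynomial matrix inequality $G(x)\succeq0$. They are combinations of Kronecker powers with positive semidefinite coefficient matrices. We determine when such certificates exist without compactness. For an arbitrary real symmetric polynomial matrix $G$, we prove that $-1$ is such a combination of powers of $G$ if and only if, for some $\theta>0$, the closure of $G(\mathbb C^n)$ contains no sectorial matrix of angle $\theta$. The number of Kronecker factors needed is polynomial in $1/\theta$, with constants and exponent depending only on the size and degree of $G$. If $G$ is a strictly feasible linear pencil whose spectrahedron contains no line, a nonzero polynomial $f$ that is nonnegative on the spectrahedron has a nonzero multiple of this form if and only if it satisfies there a Harnack inequality $f(x)\le Lf(\frac{x+y}2)$. Hence a relaxation with multipliers, of an order depending only on the size of the pencil and on $\deg f$, is exact for every quasi-concave objective on such a spectrahedron, bounded or not. The analogous characterization for Hermitian pencils is false.

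**Key words.** Positivstellensatz, polynomial matrix inequality, Kronecker power, sectorial matrix, Harnack inequality, semidefinite programming

## 1. Introduction

A Positivstellensatz turns a statement about signs into a polynomial identity. The theory based on sums of squares (SOS) has two layers. The theorem of Krivine and Stengle [20, 29] applies to every system of polynomial inequalities and says exactly when a certificate exists. The theorems of Schmüdgen [27] and Putinar [24] give simpler certificates on compact sets. Both layers have versions [5, 26] for a set
$$\mathbf K=\{x\in\mathbb R^n\mid G(x)\succeq0\}$$
defined by a polynomial matrix inequality (PMI), where $G$ is a real symmetric $q\times q$ polynomial matrix.

Guo [12] proposed non-SOS certificates for such sets, based on the cones
$$\mathcal H_m(G)=\Big\{\lambda_0+\sum_{k=1}^m\langle\Lambda_k,G(x)^{\otimes k}\rangle\ \Big|\ \lambda_0\ge0,\ \Lambda_k\succeq0\Big\},\qquad \mathcal H(G)=\bigcup_m\mathcal H_m(G).$$
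If $G$ is linear and $\mathbf K$ is compact with nonempty interior, Guo proved that $\mathcal H(G)$ contains every polynomial positive on $\mathbf K$. This extends Handelman's theorem for polytopes [15]. For nonlinear $G$ the same holds with the dilation $\operatorname{diag}(G,I-G)$ in place of $G$, provided that $G\preceq I$ on the compact set $\mathbf K$ and the entries of $G$ generate $\mathbb R[x]$. These results form the compact layer of the theory. The noncompact case is left open in [12, Section 5].

Existing noncompact results in this direction use denominators, and they need strict positivity at infinity or a perturbation of the polynomial. See [8, 11, 28] for semirings and [9, 13] for PMIs. Recent degree bounds for non-SOS certificates [16] concern compact sets given by scalar inequalities.

Exact existence criteria are known for polynomials with nonnegative coefficients, which correspond to diagonal matrices. By Poincaré [23], a univariate polynomial without positive roots has a nonzero multiple with nonnegative coefficients. The degree of the multiple is governed by the arguments of the complex roots [6]. Handelman [14] (see also [7]) found the criterion in several variables, and Einsiedler and Tuncel [10] extended it to ideals. These theorems are the closest precursors of ours. They are stated through Newton polytopes and initial forms, so they rely on the action of a torus. For a PMI the torus is replaced by the nonabelian group $GL_q$. A related theorem of Varolin [31] characterizes quotients of Hermitian sums of squares.

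*Contributions.* We establish the general layer of the theory for $\mathcal H(G)$. The obstructions to a certificate turn out to be the complex symmetric matrices in the cones
$$\mathcal S_\theta=\{A+iB\mid A,B\text{ real symmetric},\ \ (\tan\theta)A\pm B\succeq0\}.\tag{1.1}$$
They are called *sectorial* of angle $\theta$.

(i) For an arbitrary $G$, we have $-1\in\mathcal H(G)$ if and only if the closure of $G(\mathbb C^n)$ misses $\mathcal S_\theta$ for some $\theta\in(0,\pi/4]$ (Theorem 3.9). In that case $-1\in\mathcal H_m(G)$ with $m\le M\theta^{-M}$, where $M$ depends only on $q$ and $\deg G$. It depends neither on $n$ nor on the coefficients. Conversely, a certificate of order $m\ge2$ excludes the angle $\pi/(2m)$. This follows from a Nullstellensatz for arbitrary varieties of symmetric matrices (Theorems 3.5 and 3.6).

(ii) Let $G$ be linear and strictly feasible, and suppose that $\mathbf K$ contains no line. A nonzero polynomial $f$ that is nonnegative on $\mathbf K$ has a nonzero multiple in $\mathcal H(G)$ if and only if, for some $L\geq1$,
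$$0\le f(x)\le L\,f\Big(\frac{x+y}2\Big)\qquad\text{for all }x,y\in\mathbf K\tag{1.2}$$
(Theorem 3.8). The set $\mathbf K$ may be unbounded, and $f$ may vanish on its boundary. For fixed $q$ and $\deg f$, the least order of a certificate and the least constant $L$ are polynomially related.

(iii) Suppose that the entries of $G$ generate $\mathbb R[x]$. We give necessary and sufficient conditions for Krivine–Stengle type certificates of $f>0$ and of $f\ge0$ (Theorem 3.11). For compact $\mathbf K$ we determine when Guo's dilation can be replaced by a denominator (Theorem 3.13).

(iv) In the setting of (ii), we add a free multiplier to Guo's relaxations. We characterize convergence and exactness of the resulting hierarchy. One order, depending only on $q$ and $d$, is exact for all quasi-concave objectives of degree at most $d$ (Theorem 4.1).

These results do not follow by applying the scalar theory to the polynomials $v^{\mathsf T}Gv$ (Example 4.2). Unlike in the scalar case, the multiplier in (ii) cannot always be taken in the cone (Example 4.3). Statement (ii) is also false for Hermitian pencils (Example 4.4). We do not compute the constant $M$, and we make no claim that the upper bound in (i) is sharp.

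Section 2 fixes notation and states the results that we quote. Section 3 proves (i)–(iii). Section 4 contains the application to optimization and the examples, and Section 5 concludes.

## 2. Notation and preliminaries

We write $\mathbb S^q$ and $\mathbb S^q_{\mathbb C}$ for the real and complex symmetric $q\times q$ matrices, with the Frobenius norm. The transpose ${}^{\mathsf T}$ never includes conjugation, and ${}^*$ is the conjugate transpose. We put $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. A complex matrix $O$ is *orthogonal* if $O^{\mathsf T}O=I$. A *density matrix* is a Hermitian positive semidefinite (PSD) matrix of trace one. Throughout, $0<\theta\le\pi/4$.

*The cones.* The notation $\mathcal H(G)$ always refers to $G$ itself, without dilation. Let $X$ be the generic symmetric $q\times q$ matrix, and let $\mathcal H_m^q=\mathcal H_m(X)\subset\mathbb R[X]$. Then $\mathcal H_m(G)=\{h\circ G\mid h\in\mathcal H^q_m\}$. A nonzero $h\in\mathcal H_m^q$ is positive at every positive definite matrix. Expanding Kronecker products gives the following rules (compare [12, Section 3]).

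- **(H1)** $\mathcal H^q_m\cdot\mathcal H^q_l\subset\mathcal H^q_{m+l}$.
- **(H2)** If $h\in\mathcal H^{q+1}_m$, then $h(\operatorname{diag}(X,y))=\sum_{k=0}^m y^kh_k(X)$ with $h_k\in\mathcal H^q_{m-k}$.
- **(H3)** Let $\Psi(X)=J^{\mathsf T}\big(\bigoplus_iX^{\otimes k_i}\big)J$, where $0\le k_i\le e$ and $J$ is real with $q'$ columns. Then $h\circ\Psi\in\mathcal H^q_{me}$ for every $h\in\mathcal H^{q'}_m$.

*Sectorial matrices.* We use (1.1) for matrices of every size. In size one it is the sector $\Sigma_\theta=\{re^{i\phi}\mid r\ge0,\ |\phi|\le\theta\}$. A matrix $X$ lies in $\mathcal S_\theta$ if and only if $v^{\mathsf T}Xv\in\Sigma_\theta$ for all real $v$. The interior $\mathcal S^\circ_\theta$ is given by strict inequalities in (1.1). Both cones are preserved by complex conjugation and by invertible real congruences. The open ball of radius $\sin\theta$ about $I$ lies in $\mathcal S_\theta^\circ$. Since $A\pm B\succeq0$ in (1.1), we also have
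$$\|X\|\le2\operatorname{Re}\operatorname{tr}X\qquad(X\in\mathcal S_\theta).\tag{2.1}$$
The next lemma expresses the familiar fact that phases add under Kronecker products; see [32].

**Lemma 2.1.** *Let $h\in\mathcal H^q_m$ and $m\theta\le\pi/2$. Then $h(X)\in\Sigma_{m\theta}$ for all $X\in\mathcal S_\theta$. If $h\ne0$, then $\operatorname{Re}h(X)>0$ for all $X\in\mathcal S^\circ_\theta$.*

*Proof.* The two PSD matrices in (1.1) can be diagonalized by one real congruence. So $X=g^{\mathsf T}Dg$, where $g$ is real and invertible and $D$ is diagonal with entries in $\Sigma_\theta$. Then
$$\langle\Lambda_k,X^{\otimes k}\rangle=\langle g^{\otimes k}\Lambda_k(g^{\otimes k})^{\mathsf T},D^{\otimes k}\rangle$$
is a nonnegative combination of products of $k$ diagonal entries of $D$. Some coefficient is positive if $\Lambda_k\neq0$. If $X\in\mathcal S_\theta^\circ$, every such product has positive real part. ∎

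*Tensor representations.* A *tensor representation of degree at most $e$* is a map
$$\pi(g)=J^{\mathsf T}\Big(\bigoplus_ig^{\otimes k_i}\Big)J,\qquad g\in\mathbb C^{q\times q},\quad 0\le k_i\le e.$$
Here $J$ is real with orthonormal columns, and its range is invariant under all the matrices $\bigoplus_ig^{\otimes k_i}$. We have
$$\pi(I)=I,\qquad\pi(gg')=\pi(g)\pi(g'),\qquad\pi(g^{\mathsf T})=\pi(g)^{\mathsf T},\qquad\pi(g^*)=\pi(g)^*.$$
Thus $\pi$ maps unitary matrices to unitary matrices and orthogonal matrices to orthogonal matrices. The class is closed under direct sums, tensor products and restriction to invariant real subspaces, and hence under exterior powers. By (H3),
$$v^{\mathsf T}\pi(X)v\in\mathcal H^q_e\qquad\text{for every real vector }v.\tag{2.2}$$

Let $Y$ be the generic $q\times q$ matrix, and let $\mathcal P_e$ be the space of real polynomials in $Y$ of degree at most $e$. Put $(g\cdot F)(Y)=F(Yg)$. Each $F\in\mathcal P_e$ is uniquely of the form $\sum_{k\le e}\operatorname{tr}(C_kY^{\otimes k})$, where $C_k$ commutes with the permutations of the tensor factors. The action replaces $C_k$ by $g^{\otimes k}C_k$. So it is a tensor representation for the norm $\|F\|^2=\sum_k\|C_k\|^2$.

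The map $p\mapsto p(Y^{\mathsf T}Y)$ embeds the space $\mathbb R[X]_\Delta$ of polynomials of degree at most $\Delta$ as an invariant subspace of $\mathcal P_{2\Delta}$. With the induced norm, $\mathbb R[X]_\Delta$ therefore carries the tensor representation
$$(g\cdot p)(X)=p(g^{\mathsf T}Xg).\tag{2.3}$$

We need two consequences of Takagi's factorization [18, Section 4.4]. First, every $X\in\mathbb S^q_{\mathbb C}$ equals $g^{\mathsf T}g$ for some complex $g$. Second, every invertible complex $g$ can be written as
$$g=UDO,\qquad U\text{ unitary},\quad D\text{ positive diagonal},\quad O\text{ orthogonal}.\tag{2.4}$$
For (2.4), write $gg^{\mathsf T}=UD^2U^{\mathsf T}$ and put $O=D^{-1}U^{-1}g$.

*Varieties.* A variety is a complex algebraic set, possibly reducible. Its degree is the sum of the degrees of its irreducible components. We use the following standard facts; see [17] for the degree bounds.

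- An affine or projective variety of degree at most $\Delta$ is the common zero set of polynomials of degree at most $\Delta$.
- The image of a constructible set under a regular map is constructible, so its Euclidean closure is a variety.
- Affine and projective linear projections do not increase the degree. A polynomial map of degree at most $d$, where $d\geq1$, multiplies it by at most $d^k$, where $k$ is the dimension of the image.

Finally, we quote three theorems.

**Theorem 2.2** (Artin [1]; see [21] for bounds). *Every nonnegative polynomial $\Phi$ on $\mathbb R^N$ satisfies $b^2\Phi=\sum_jQ_j^2$ for some real polynomials $b\ne0$ and $Q_j$. Their degrees are bounded in terms of $N$ and $\deg\Phi$ only.*

**Theorem 2.3** ([4, Theorem II.7]). *Let $\omega$ be a permutation-invariant density matrix on $(\mathbb C^N)^{\otimes k}$, and let $\omega_j$ be its partial trace onto the first $j$ factors. There is a probability measure $\mu$ on the $N\times N$ density matrices such that $\omega_j-\int\sigma^{\otimes j}d\mu(\sigma)$ has trace norm at most $4N^2j/k$.*

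Let $P$ be a semiring containing $\mathbb R_+$ in a commutative real algebra $\mathcal A$. The elements $a$ such that $\lambda\pm a\in P$ for some $\lambda>0$ form a subalgebra $\mathcal A^{\rm bd}$ [28, Lemma 2.4].

**Theorem 2.4** ([20]; see [28, Theorem 3.3]). *Suppose that $\mathcal A^{\rm bd}=\mathcal A$. If $\chi(a)>0$ for every algebra homomorphism $\chi:\mathcal A\to\mathbb R$ that is nonnegative on $P$, then $a\in P$.*

## 3. Non-SOS Positivstellensätze without compactness

### 3.1. Varieties of symmetric matrices

Let $V\subset\mathbb S_{\mathbb C}^q$ be a variety that misses $\mathcal S^\circ_\theta$. We want a nonzero element of $\mathcal H(X)$ that vanishes on $V$.

The plan is as follows. We construct a tensor representation $\pi$ and a real vector $\xi_0$ such that $\pi(g)\xi_0$ stays in a closed cone without nonzero real points whenever $g^{\mathsf T}g\in V$. We then find a positive definite matrix that commutes with a tensor power of $\pi$ and whose quadratic form vanishes on the tensor powers of the points of this cone. The commutation allows us to write that form as a function of $g^{\mathsf T}g$, in the shape (2.2).

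**Lemma 3.1.** *Let $V\subset\mathbb C^N$ be a variety of degree at most $\Delta$, where $\Delta\ge1$, that misses the ball $\|z\|<\eta$. Then some polynomial of degree at most $\Delta$ vanishes on $V$ and has no zero in the ball $\|z\|<(2\Delta)^{1-N}\eta$.*

*Proof.* We can multiply the polynomials obtained for the components, so we assume that $V$ is irreducible. We use induction on $N$. If $V$ is a hypersurface, its equation works. This covers $N=1$.

Otherwise $\dim V\le N-2$. The image of $V$ in $\mathbb P^{N-1}$ then lies in a proper subvariety of degree at most $\Delta$. Hence a nonzero form $Q$ of degree at most $\Delta$ vanishes on $V$. Normalize it so that the maximum of $|Q|$ on the unit sphere is $1$, attained at $v$.

Let $z\in V$. Up to a factor of modulus one, $z/\|z\|=v\cos\alpha+v'\sin\alpha$, where $v'\perp v$ is a unit vector and $0\le\alpha\le\pi/2$. The trigonometric polynomial $s\mapsto Q(v\cos s+v'\sin s)$ has degree at most $\Delta$ and is bounded by $1$. It has modulus $1$ at $0$ and vanishes at $\alpha$. Bernstein's inequality gives $\alpha\ge1/\Delta$, so $\sin\alpha\ge1/(2\Delta)$.

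Project $V$ orthogonally onto $v^\perp$. The closure of the image has degree at most $\Delta$ and misses the open ball of radius $\eta/(2\Delta)$. Apply the induction hypothesis to it, and compose the resulting polynomial with the projection. ∎

We now encode $V$ by the Plücker vector of its equations. The idea of moving this vector by the group comes from the construction of tropical compactifications as orbit closures [30].

**Proposition 3.2.** *For all $q,\Delta\ge1$ there is $\gamma\in(0,1]$ with the following property. Let $V\subset\mathbb S^q_{\mathbb C}$ be a conjugation-invariant variety of degree at most $\Delta$ with $V\cap\mathcal S^\circ_\theta=\emptyset$. Let $p_1,\dots,p_r$ be a basis of*
$$W=\{p\in\mathbb R[X]_\Delta\mid p=0\text{ on }V\}.$$
*Then $r\ge1$. Let $\pi_1$ be the $r$-th exterior power of (2.3), let $w=p_1\wedge\dots\wedge p_r$, and define a linear map $B$ by*
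$$B(a_1\wedge\dots\wedge a_r)=\sum_{i=1}^r(-1)^{i-1}a_i(I)\ a_1\wedge\dots\wedge\widehat{a_i}\wedge\dots\wedge a_r .$$
*With $c=\gamma\theta^{2\Delta}$, the following hold.*

(i) *The complex kernel of $B$ is invariant under $\pi_1(O)$ for every orthogonal $O$.*

(ii) *$B\pi_1(g)w=0$ for every complex $g$ with $g^{\mathsf T}g\in V$.*

(iii) *$\|B\pi_1(g)w\|^2\ge c\|\pi_1(g)w\|^2$ for every real $g$.*

*Proof.* We have $(g\cdot p)(I)=p(g^{\mathsf T}g)$, which gives (ii). It also shows that evaluation at $I$ is invariant under orthogonal matrices. So $B$ intertwines their actions on the two exterior powers, which gives (i).

Let $g$ be real and invertible. The space $g\cdot W$ consists of the elements of $\mathbb R[X]_\Delta$ that vanish on $V_g=\{X\mid g^{\mathsf T}Xg\in V\}$. This variety is conjugation-invariant and has degree at most $\Delta$. It misses $\mathcal S_\theta^\circ$, and hence the open ball of radius $\sin\theta$ about $I$.

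Lemma 3.1 gives a polynomial $P$ of degree at most $\Delta$ that vanishes on $V_g$ and has no zero at distance less than $\eta=(2\Delta)^{1-q(q+1)/2}\sin\theta$ from $I$. Normalize it by $P(I)=1$. Factoring $P$ on complex lines through $I$ shows that $|P|\le(1+1/\eta)^\Delta$ on the unit ball about $I$. Take the real parts of its coefficients. By equivalence of norms, we obtain $p\in g\cdot W$ with
$$p(I)=1,\qquad\|p\|^2\le\gamma^{-1}\theta^{-2\Delta},$$
where $\gamma\in(0,1]$ depends only on $q$ and $\Delta$. In particular $r\ge1$.

Let $a_1,\dots,a_r$ be an orthonormal basis of $g\cdot W$. Then $\pi_1(g)w$ is a nonzero multiple of $a_1\wedge\dots\wedge a_r$. Therefore
$$\frac{\|B\pi_1(g)w\|^2}{\|\pi_1(g)w\|^2}=\sum_ia_i(I)^2\ge\frac{p(I)^2}{\|p\|^2}\ge c .$$
For singular real $g$, (iii) follows by continuity. ∎

Inequality (iii) concerns the real orbit of $w$. A real limit of multiples of points of the complex orbit need not satisfy it. To exclude such limits, we attach to $w$ an algebraic proof of the inequality.

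Call a variety $\mathcal Z\subset\mathbb C\times\mathbb C^N$ *admissible* for a tensor representation $\pi$ on $\mathbb C^N$ if it satisfies two conditions.

- **(Z1)** If $(c,\xi)\in\mathcal Z$, then $(c,\lambda\pi(O)\xi)\in\mathcal Z$ for all $\lambda\in\mathbb C$ and all orthogonal $O$.
- **(Z2)** $\mathcal Z$ contains no point with $c>0$ and $\xi\in\mathbb R^N\setminus\{0\}$.

**Proposition 3.3.** *In the setting of Proposition 3.2, there are a tensor representation $\pi$, an admissible variety $\mathcal Z$ and a real vector $\xi_0\ne0$ such that*
$$(\gamma\theta^{2\Delta},\,\pi(g)\xi_0)\in\mathcal Z\qquad\text{whenever }g^{\mathsf T}g\in V .$$
*The pair $(\pi,\mathcal Z)$ depends only on $q$, $\Delta$ and $r$.*

*Proof.* Let $c_0=\gamma\theta^{2\Delta}$. By Proposition 3.2(iii), the polynomial
$$\Phi(Y)=(\pi_1(Y)w)^{\mathsf T}(B^{\mathsf T}B-c_0I)(\pi_1(Y)w)$$
is nonnegative on $\mathbb R^{q\times q}$. Its degree is at most $4\Delta r$. Theorem 2.2 gives $b^2\Phi=Q_0^{\mathsf T}Q_0$, with $b\ne0$ and a vector $Q_0$ of real polynomials. Put $F_0(Y)=b(Y)\pi_1(Y)w$, which is not zero.

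The entries of $F_0$ and $Q_0$ lie in $\mathcal P_e$ for some $e$ that depends only on $q,\Delta,r$. By diagonalizing a Gram matrix, we may assume that $Q_0$ has $\dim\mathcal P_e$ entries. Let $\pi_2$ be the direct sum of copies of $\mathcal P_e$ that acts on pairs $\rho=(F,Q)$ of this format. Put $\rho_0=(F_0,Q_0)$.

Consider the complex triples $(c,y,\rho)$, with $\rho=(F,Q)$, that satisfy
$$By=0,\tag{3.1}$$
$$F(Y)\text{ and }\pi_1(Y)y\text{ are linearly dependent for all }Y,\tag{3.2}$$
$$F(Y)^{\mathsf T}(B^{\mathsf T}B-cI)F(Y)=Q(Y)^{\mathsf T}Q(Y)\quad\text{for all }Y.\tag{3.3}$$
These are polynomial conditions, homogeneous in $y$ and in $\rho$. Let $\mathcal Z$ be the set of the corresponding pairs $(c,y\otimes\rho)$. Put $\pi=\pi_1\otimes\pi_2$ and $\xi_0=w\otimes\rho_0$.

The set $\mathcal Z$ is constructible. It is also closed. Indeed, it contains $\mathbb C\times\{0\}$, and if $y_j\otimes\rho_j$ has a nonzero limit, we can normalize $\|y_j\|=1$ and pass to convergent subsequences. So $\mathcal Z$ is a variety.

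For every complex $g$, conditions (3.2) and (3.3) are preserved by $(y,\rho)\mapsto(\pi_1(g)y,\pi_2(g)\rho)$, because this substitutes $Yg$ for $Y$. They hold for $(c_0,w,\rho_0)$. Now Proposition 3.2(i) gives (Z1), and Proposition 3.2(ii) gives the asserted membership.

Suppose that (Z2) fails. After rescaling the two factors, we obtain a solution of (3.1)–(3.3) with $c>0$ and with $y$ and $\rho$ real and nonzero. Then $F\ne0$, since otherwise (3.3) would force $Q=0$. So the real matrices $Y$ with $F(Y)\ne0$ are dense. For these $Y$, (3.2) shows that $\pi_1(Y)y$ is a real multiple of $F(Y)$. Hence (3.3) gives
$$\|B\pi_1(Y)y\|^2\ge c\|\pi_1(Y)y\|^2.$$
Letting $Y\to I$, we get $\|By\|^2\ge c\|y\|^2>0$. This contradicts (3.1). ∎

The next proposition passes from invariance under orthogonal matrices to commutation with all matrices. Its first step is an elementary instance of ideas of Luna [22] and of Kempf and Ness [19]. Its second step is a standard use of the de Finetti theorem, in the spirit of Quillen's theorem [25].

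**Proposition 3.4.** *Let $\mathcal Z$ be admissible for $\pi$. There is $M_0$ with the following property. For every $c\in(0,1]$ there are an integer $1\le k\le M_0c^{-M_0}$ and a real symmetric matrix $T\succ0$ that commutes with $\pi(g)^{\otimes k}$ for all $g$ and satisfies*
$$(\xi^{\otimes k})^{\mathsf T}\,T\,\xi^{\otimes k}=0\qquad\text{whenever }(c,\xi)\in\mathcal Z .$$

*Proof.* Let $\mathcal W$ be the closure of
$$\{(c,\ \pi(g)\,\xi\xi^{\mathsf T}\pi(g)^{-1})\mid(c,\xi)\in\mathcal Z,\ g\in GL_q(\mathbb C)\}.$$
It is a variety in $\mathbb C\times\mathbb C^{N\times N}$, and it is stable under scaling of the matrix component. Let $\mathcal D$ be the set of $N\times N$ density matrices.

*Step 1: $\mathcal W$ misses $(0,\infty)\times\mathcal D$.* Suppose that $(c_j,\xi_j)\in\mathcal Z$, that $c_j\to c>0$, and that
$$\pi(g_j)\xi_j\xi_j^{\mathsf T}\pi(g_j)^{-1}\to\sigma\in\mathcal D.$$
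Write $g_j=U_jD_jO_j$ as in (2.4). We may assume that $U_j\to U$. Put $\zeta_j=\pi(O_j)\xi_j$. Then $(c_j,\zeta_j)\in\mathcal Z$ by (Z1). Since $\pi(O_j)^{-1}=\pi(O_j)^{\mathsf T}$,
$$\pi(D_j)\,\zeta_j\zeta_j^{\mathsf T}\,\pi(D_j)^{-1}\to\sigma':=\pi(U)^*\sigma\,\pi(U)\in\mathcal D .$$
The matrices $\pi(D)$, for positive diagonal $D$, are real symmetric and commute. Choose a real orthonormal basis in which they are all diagonal. Conjugation by a diagonal matrix does not change diagonal entries. In this basis we therefore have
$$(\zeta_j)_a^2\to\sigma'_{aa}\ge0\quad\text{for every }a,\qquad\sum_a\sigma'_{aa}=1 .$$
So a subsequence of $\zeta_j$ converges to a real unit vector. As $\mathcal Z$ is closed, this contradicts (Z2).

*Step 2: a positive definite form that vanishes on $\mathcal W$.* The ideal of $\mathcal W$ has finitely many generators $P_i(c,\sigma)$ that are homogeneous in $\sigma$. Multiply them by powers of $\operatorname{tr}\sigma$ so that they have a common degree $l\ge1$ in $\sigma$. For real $c$, put
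$$\psi(c,\sigma)=\sum_iP_i(c,\sigma)\,\overline{P_i(c,\sigma^*)} .$$
This is a form of degree $2l$ in the entries of $\sigma$, and it vanishes when $(c,\sigma)\in\mathcal W$. For Hermitian $\sigma$ it equals $\sum_i|P_i|^2$.

Write $\psi(c,\sigma)=\operatorname{tr}(R(c)\sigma^{\otimes2l})$, with $R$ polynomial in $c$. We may replace $R(c)$ by its Hermitian part, because this does not change the values on the Zariski dense set of Hermitian $\sigma$. Let $R_0$ bound the operator norm of $R(c)$ on $[0,1]$.

By Step 1, the zeros of $\psi$ on the compact semialgebraic set $[0,1]\times\mathcal D$ have $c=0$. The Łojasiewicz inequality [3, Corollary 2.6.7] gives $\beta>0$ and $\nu\in\mathbb N$ such that $\psi\ge\beta c^\nu$ on this set.

Fix $c\in(0,1]$, and let $k\ge2l$ be the least integer with $k>8lN^2R_0/(\beta c^\nu)$. Let $T_0$ be the average of $R(c)\otimes I^{\otimes(k-2l)}$ over the permutations of the $k$ factors. Then
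$$\operatorname{tr}(T_0\sigma^{\otimes k})=\psi(c,\sigma)(\operatorname{tr}\sigma)^{k-2l}\qquad\text{for all }\sigma.\tag{3.4}$$
Let $\omega$ be the normalized projector onto the lowest eigenspace of $T_0$. It is permutation-invariant, so Theorem 2.3 gives
$$\lambda_{\min}(T_0)=\operatorname{tr}(R(c)\,\omega_{2l})\ge\beta c^\nu-8lN^2R_0/k>0 .$$

*Step 3: averaging.* Write $\Pi(g)=\pi(g)^{\otimes k}$, and put
$$T_1=\int\Pi(U)^*\,T_0\,\Pi(U)\,dU,$$
where $dU$ is Haar measure on the $q\times q$ unitary group. Then $T_1\succ0$, and $T_1$ commutes with every $\Pi(U)$. The unitary group is Zariski dense in $\mathbb C^{q\times q}$, so $T_1$ commutes with every $\Pi(g)$. For $(c,\xi)\in\mathcal Z$, equation (3.4) and the definition of $\mathcal W$ give
$$(\xi^{\otimes k})^{\mathsf T}T_1\xi^{\otimes k}=\int\operatorname{tr}\Big(T_0\big(\pi(U)\xi\xi^{\mathsf T}\pi(U)^{-1}\big)^{\otimes k}\Big)dU=0 .$$
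Finally, put $T=(T_1+T_1^{\mathsf T})/2$. It is real, symmetric and positive definite, and $v^{\mathsf T}Tv=v^{\mathsf T}T_1v$ for all complex $v$. It commutes with every $\Pi(g)$ because $\Pi(g)^{\mathsf T}=\Pi(g^{\mathsf T})$. ∎

We can now prove the central result.

**Theorem 3.5.** *For all $q,\Delta\ge1$ there is $M$ with the following property. If a variety $V\subset\mathbb S^q_{\mathbb C}$ of degree at most $\Delta$ misses $\mathcal S^\circ_\theta$, then some nonzero $h\in\mathcal H^q_m$ with $m\le M\theta^{-M}$ vanishes on $V$.*

*Conversely, if a nonzero $h\in\mathcal H^q_m$ with $m\ge2$ vanishes on $V$, then $V$ misses $\mathcal S^\circ_{\pi/(2m)}$.*

*Proof.* The converse follows from Lemma 2.1. For the first statement, replace $V$ by its union with its complex conjugate, and $\Delta$ by $2\Delta$. Take $\pi,\mathcal Z,\xi_0$ from Proposition 3.3. Take $k$ and $T$ from Proposition 3.4 with $c=\gamma\theta^{2\Delta}$. Put
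$$\Pi=\pi^{\otimes k},\qquad v=T^{1/2}\xi_0^{\otimes k},\qquad h(X)=v^{\mathsf T}\Pi(X)v .$$
By (2.2), $h\in\mathcal H^q_m$ with $m=k\deg\pi$. Also $h(I)=\|v\|^2>0$.

Let $X\in V$. Write $X=g^{\mathsf T}g$ and put $\xi=\pi(g)\xi_0$, so that $(c,\xi)\in\mathcal Z$. The matrix $T^{1/2}$ is a polynomial in $T$, so it commutes with $\Pi(g)$. Hence
$$h(X)=(\Pi(g)v)^{\mathsf T}(\Pi(g)v)=(\xi^{\otimes k})^{\mathsf T}T\,\xi^{\otimes k}=0 .$$
Since $r\le\dim\mathbb R[X]_\Delta$, only finitely many pairs $(\pi,\mathcal Z)$ occur for given $q$ and $\Delta$. The bound on $m$ follows. ∎

The polynomial $h$ may vanish at singular PSD matrices. The next theorem takes the boundary into account.

**Theorem 3.6.** *For all $q,\Delta\ge1$ there is $M$ with the following property. If a variety $V\subset\mathbb S^q_{\mathbb C}$ of degree at most $\Delta$ misses $\mathcal S_\theta$, then $1+h$ vanishes on $V$ for some $h\in\mathcal H^q_m$ with $m\le M\theta^{-M}$.*

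*Conversely, if $1+h$ vanishes on $V$ for some $h\in\mathcal H^q_m$ with $m\ge2$, then $V$ misses $\mathcal S_{\pi/(2m)}$.*

*Proof.* The converse again follows from Lemma 2.1. For the first statement, we may assume that $V\ne\emptyset$. We claim that
$$\operatorname{dist}(X,\mathcal S_\theta)\ge\beta(1+\|X\|)^{-\nu}\qquad(X\in V),\tag{3.5}$$
where $\beta>0$ may depend on $V$ and $\theta$, but the integer $\nu\geq1$ depends only on $q$ and $\Delta$.

For large $R$, put $\mu(R)=\min\{\operatorname{dist}(X,\mathcal S_\theta)\mid X\in V,\ \|X\|\le R\}$. This function is positive and nonincreasing. The variety $V$ is defined by at most $\dim\mathbb C[X]_\Delta$ equations of degree at most $\Delta$. So the graph of $\mu$ belongs to one fixed semialgebraic family, whose parameters are $\tan\theta$ and the coefficients of these equations. By quantifier elimination, the graph lies on a plane algebraic curve whose degree is at most some $\nu=\nu(q,\Delta)$. Cauchy's bound for roots gives $1/\mu(R)=O(R^\nu)$; compare [3, Proposition 2.6.1]. This proves (3.5).

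Put $\theta'=\theta/(\nu+1)$. For a constant $C\ge1$, define
$$\Psi(X)=\operatorname{diag}\big(I+C(2+\operatorname{tr}X)^\nu X,\ \ 1+\operatorname{tr}X\big).$$
We show that $\Psi(V)$ misses $\mathcal S_{\theta'}$ when $C$ is large.

Suppose that $X\in V$ and $\Psi(X)\in\mathcal S_{\theta'}$. The last diagonal entry shows that $\tau=2+\operatorname{tr}X$ satisfies $|\tau|\ge1$ and $|\arg\tau|\le\theta'$. Thus $a=C\tau^\nu$ satisfies $|a|\ge1$ and $|\arg a|\le\nu\theta'$. It follows that
$$X+a^{-1}I=a^{-1}(I+aX)\in\mathcal S_\theta .$$
By (2.1),
$$1+\|X\|\le1+\sqrt q+2(|\tau|+2+q)\le10q|\tau|.$$
Therefore
$$\operatorname{dist}(X,\mathcal S_\theta)\le\frac{\sqrt q}{|a|}\le\frac{\sqrt q\,(10q)^\nu}{C}\,(1+\|X\|)^{-\nu}.$$
This contradicts (3.5) once $C>\sqrt q(10q)^\nu/\beta$. Fix such a $C$.

The closure of $\Psi(V)$ misses the open set $\mathcal S^\circ_{\theta'}$. Its degree is at most $\Delta(\nu+1)^{q(q+1)/2}$, whatever the value of $C$. Theorem 3.5 gives a nonzero $h'\in\mathcal H^{q+1}_{m'}$ that vanishes on $\Psi(V)$. Here $m'\le M'\theta^{-M'}$, and $M'$ depends only on $q$ and $\Delta$.

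Each matrix $(\operatorname{tr}X)^jX$ is a sum of principal submatrices of $X^{\otimes(j+1)}$. So $\Psi$ has the form required in (H3), and $h'\circ\Psi\in\mathcal H^q_{(\nu+1)m'}$. This polynomial vanishes on $V$. Its constant term is $h'(\Psi(0))=h'(I)>0$. Dividing by this constant gives $1+h$. ∎

For varieties of diagonal matrices, Theorem 3.5 is a sectorial form of the criteria in [10, 14].

### 3.2. The linear case

**Assumption 3.7.** $G(x)=A_0+\sum_{i=1}^nA_ix_i$, the matrices $A_1,\dots,A_n\in\mathbb S^q$ are linearly independent, and $G(u)\succ0$ for some $u\in\mathbb R^n$.

Linear independence means that $\mathbf K$ contains no line. The interior of $\mathbf K$ is the set where $G\succ0$. We call (1.2) the *Harnack inequality* with constant $L$.

**Theorem 3.8.** *Suppose that Assumption 3.7 holds. Let $f\in\mathbb R[x]$ have degree at most $d$, with $f(u)>0$. The following are equivalent.*

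(a) *$pf\in\mathcal H(G)$ for some nonzero $p\in\mathbb R[x]$.*

(b) *For some $\theta$, the polynomial $f$ has no zero $z\in\mathbb C^n$ with $G(z)\in\mathcal S^\circ_\theta$.*

(c) *$f$ satisfies the Harnack inequality with some constant $L\ge1$.*

*If (c) holds, then (a) holds with $pf\in\mathcal H_m(G)$ and $m\le ML^M$, where $M$ depends only on $q$ and $d$. If (a) holds with $pf\in\mathcal H_m(G)$ and $m\ge2$, then (c) holds with $L=(m+1)^d$.*

*Proof.* We may assume that $f$ is not constant.

(a)⇒(b). This follows from Lemma 2.1 with $\theta=\pi/(2m)$. Note that $\sin\theta\ge1/m$ for this angle.

(b)⇒(c). The polynomial $f$ has no zero in the interior of $\mathbf K$, so it is positive there. Let $x=w+v$ and $y=w-v$ be interior points, and put $A(v)=\sum_{i\geq 1}A_iv_i$. Then $\pm A(v)\prec G(w)$. Hence
$$G(w+sv)=G(w)+sA(v)\in\mathcal S_\theta^\circ\qquad\text{for complex }s\text{ with }|s|<\sin\theta.$$
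So $\varphi(s)=f(w+sv)$ has no root in this disc. Factoring $\varphi$ gives
$$f(x)=\varphi(1)\le(1+1/\sin\theta)^d f(w).$$
By continuity, this extends to all $x,y\in\mathbf K$.

(c)⇒(b). Let $w$ be an interior point of $\mathbf K$. There are points $x$ arbitrarily close to $w$ with $f(x)>0$, and for these $2w-x\in\mathbf K$. So (1.2) gives $f(w)>0$.

Let $G(z)\in\mathcal S_\theta^\circ$, and write $z=w+i(\tan\theta)v$ with $w,v$ real. Then $G(w\pm v)\succ0$. By (1.2), the polynomial $\varphi(s)=f(w+sv)$ satisfies $0\le\varphi\le L\varphi(0)$ on $[-1,1]$. Equivalence of norms gives $\kappa\ge1$, depending only on $d$, such that
$$|\varphi(s)-\varphi(0)|\le\kappa L|s|\,\varphi(0)\qquad\text{for complex }s\text{ with }|s|\le1.$$
If $\tan\theta=1/(2\kappa L)$, it follows that $f(z)=\varphi(i\tan\theta)\ne0$.

(b)⇒(a). Since $G$ is affine and injective, $V=\{G(z)\mid f(z)=0\}$ is a variety of degree at most $d$. It misses $\mathcal S^\circ_\theta$. Take $h$ from Theorem 3.5. Then $h\circ G$ is positive at $u$ and vanishes at every complex zero of $f$. Each irreducible factor of $f$ has multiplicity at most $d$, so $f$ divides $(h\circ G)^d$. The quotient is real and nonzero, and $(h\circ G)^d\in\mathcal H(G)$ by (H1).

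The two quantitative statements follow from the values of $\theta$ used above and the bound in Theorem 3.5. ∎

Condition (c) involves only $f$ and $\mathbf K$. So the existence of a certificate (a) does not depend on which pencil satisfying Assumption 3.7 describes $\mathbf K$.

Positivity alone is not enough. The polynomial $1+(x_1-x_2)^2$ violates (1.2) on the nonnegative quadrant, as the points $(R,0)$ and $(0,R)$ show for large $R$.

### 3.3. The nonlinear case

The first result needs no hypothesis on $G$.

**Theorem 3.9.** *Let $G$ be any real symmetric $q\times q$ polynomial matrix of degree at most $d$, where $d\geq 1$. Let $V_G$ be the closure of $G(\mathbb C^n)$. Then*
$$-1\in\mathcal H(G)\iff V_G\cap\mathcal S_\theta=\emptyset\ \text{ for some }\theta.$$
*If the intersection is empty, then $-1\in\mathcal H_m(G)$ with $m\le M\theta^{-M}$, where $M$ depends only on $q$ and $d$. If $-1\in\mathcal H_m(G)$ with $m\ge2$, then the intersection is empty for $\theta=\pi/(2m)$.*

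*Proof.* The variety $V_G$ has degree at most $d^{q(q+1)/2}$. The identity $1+h\circ G=0$ holds exactly when $1+h$ vanishes on $V_G$. Apply Theorem 3.6. ∎

To express the criterion in the variables $x$, we use the generation hypothesis of [12], without the compactness that accompanies it there.

**Assumption 3.10.** The entries of $G$ generate the algebra $\mathbb R[x]$.

Under this assumption there is a polynomial map $\Gamma$ with $\Gamma(G(x))=x$. Hence $G(\mathbb C^n)=\{X\mid G(\Gamma(X))=X\}$ is closed. Define
$$\mathbf K_\theta=\{z\in\mathbb C^n\mid G(z)\in\mathcal S_\theta\}.$$
The real points of $\mathbf K_\theta$ form $\mathbf K$.

**Theorem 3.11.** *Suppose that Assumption 3.10 holds, and let $f\in\mathbb R[x]$.*

(i) *There is $\theta$ such that $-f(z)\notin\Sigma_\theta$ for all $z\in\mathbf K_\theta$ if and only if*
$$1+\sum_kh_k(-f)^k=0\tag{3.6}$$
*for finitely many $h_k\in\mathcal H(G)$.*

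(ii) *There is $\theta$ such that $-f(z)\notin\Sigma_\theta\setminus\{0\}$ for all $z\in\mathbf K_\theta$ if and only if*
$$f^{2j}+\sum_kh_k(-f)^k=0\tag{3.7}$$
*for some $j\ge1$ and finitely many $h_k\in\mathcal H(G)$.*

Identity (3.6) certifies that $f>0$ on $\mathbf K$, and (3.7) certifies that $f\ge0$ on $\mathbf K$.

*Proof.* Suppose that one of the identities holds, and let $\theta$ be small. At a point $z$ that violates the corresponding condition, the first term has positive real part. By Lemma 2.1, all other terms have nonnegative real part. So no such point exists.

For the converse in (i), note that $\operatorname{diag}(G,-f)$ satisfies Assumption 3.10, so its image is closed. This image misses $\mathcal S_\theta$. Apply Theorem 3.9 and (H2).

In (ii), we may assume that $f\ne0$. The set
$$\{\operatorname{diag}(X,a,b)\mid X\in G(\mathbb C^n),\ a=-f(\Gamma(X)),\ ab=1\}$$
is a variety that misses $\mathcal S_\theta$. By Theorem 3.6 and (H2), there are $m\geq1$ and $h_{kl}\in\mathcal H(G)$ such that
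$$1+\sum_{0\le k,l\le m}h_{kl}(-f)^{k-l}=0$$
wherever $f\ne0$. Multiplying by $f^{2m}$ gives (3.7). ∎

**Remark 3.12.** Theorem 3.11 contains the classical SOS theorem. Let $[x]=(1,x_1,\dots,x_n)^{\mathsf T}$ and $G=\operatorname{diag}(g_1,\dots,g_s,[x][x]^{\mathsf T})$. Then $\mathcal H(G)$ is the preordering generated by $g_1,\dots,g_s$. By the proof of Lemma 2.1, the range of a sectorial matrix of rank one is spanned by a real vector. So $\mathbf K_\theta=\mathbf K$, and (3.6) and (3.7) become the Krivine–Stengle certificates. This is not an independent proof of that theorem, since we used Theorem 2.2.

We finish with an analogue of Schmüdgen's theorem. As in [2, 27], the general Positivstellensatz supplies the Archimedean property.

**Theorem 3.13.** *Suppose that Assumption 3.10 holds and that $\mathbf K$ is compact. The following are equivalent.*

(a) *$\mathbf K_\theta$ is bounded for some $\theta$.*

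(b) *For every $f\in\mathbb R[x]$ that is positive on $\mathbf K$, there is $h\in\mathcal H(G)$ with $(1+h)f\in\mathcal H(G)$.*

*Proof.* Write $\mathcal H=\mathcal H(G)$ and $t=\operatorname{tr}G\in\mathcal H$.

(b)⇒(a). Take $R$ with $t<R$ on $\mathbf K$. Then $(1+h)(R-t)=h'$ for some $h,h'\in\mathcal H_m(G)$ and $m\ge1$. Let $\theta=\pi/(4m)$ and $z\in\mathbf K_\theta$. By Lemma 2.1, both $h'(z)$ and $1+h(z)\ne0$ lie in $\Sigma_{\pi/4}$. Hence $\operatorname{Re}t(z)\le R$. By (2.1), $G(z)$ stays bounded, and so does $z=\Gamma(G(z))$.

(a)⇒(b). Assumption 3.10 gives $\mathcal H-\mathcal H=\mathbb R[x]$. So if $-1\in\mathcal H$, then $\mathcal H=\mathbb R[x]$ and we are done. Otherwise, consider the algebra $\mathcal A=(1+\mathcal H)^{-1}\mathbb R[x]$ and its semiring $P=(1+\mathcal H)^{-1}\mathcal H$. For $h,h'\in\mathcal H$, the fractions $1/(1+h)$ and $h'/(1+h+h')$ lie in $\mathcal A^{\rm bd}$. In particular $s=1/(1+t)\in\mathcal A^{\rm bd}$.

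Take $R$ with $|t|<R$ on $\mathbf K_\theta$. Theorem 3.11(i), applied to $R-t$, gives
$$1+\sum_kh_k(t-R)^k=0,\qquad h_k\in\mathcal H.$$
Put $a=1+\sum_kh_k(1+t)^k$ and $b_k=h_k(1+t)^k/a\in\mathcal A^{\rm bd}$. Subtract the identity from the definition of $a$, and divide by $a$. This yields
$$1=\sum_kb_k\Big(1-\big(1-(R+1)s\big)^k\Big)\in s\,\mathcal A^{\rm bd}.$$
Thus $1+t\in\mathcal A^{\rm bd}$. Since $t\pm G_{ij}\in\mathcal H$, all entries of $G$ lie in $\mathcal A^{\rm bd}$. It follows that $\mathcal A^{\rm bd}=\mathcal A$.

A homomorphism $\mathcal A\to\mathbb R$ that is nonnegative on $P$ is nonnegative on every $v^{\mathsf T}Gv$. On $\mathbb R[x]$ it is therefore evaluation at a point of $\mathbf K$. Theorem 2.4 gives $f\in P$, which is (b). ∎

**Remark 3.14.** The denominator cannot be dropped. For $G=\operatorname{diag}(x,1-x^2)$, the set $\mathbf K_{\pi/8}$ is bounded. But $2-x\notin\mathcal H(G)$, because the odd part of every element of $\mathcal H(G)$ is nonnegative on $[0,1]$.

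Also, (a) does not follow from compactness. For
$$G=\operatorname{diag}\big(x_1,\ x_2,\ 1-(x_1+x_2)(1+(x_1-x_2)^2)\big),$$
the set $\mathbf K$ is compact, while every $\mathbf K_\theta$ contains $(R+i,R)$ for all large $R$.

## 4. Applications to polynomial optimization over spectrahedra

In this section Assumption 3.7 holds, except in Example 4.4. Let $f^\star=\inf_{\mathbf K}f$. Guo's relaxation of order $m$ has the value $f^\star_m=\sup\{r\mid f-r\in\mathcal H_m(G)\}$. We add a free multiplier and define
$$f_m^{\rm mul}=\sup\big\{r<f(u)\ \big|\ p\cdot(f-r)\in\mathcal H_m(G)\text{ for some }p\in\mathbb R[x]\text{ with }p(u)=1\big\}.$$
Necessarily $\deg p\le m$. For fixed $r$, the constraint is therefore a semidefinite feasibility problem with the same PSD blocks as Guo's relaxation.

No sign condition on $p$ is needed. A nonzero element of $\mathcal H(G)$ is positive on the interior of $\mathbf K$. So if $r$ is feasible, then $f-r$ has no zero there, and hence is positive there. Together with the choice $p=1$, this gives
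$$f^\star_m\le f_m^{\rm mul}\le f^\star .$$
If $f^\star=-\infty$, all three values agree.

### 4.1. Convergence and exactness

**Theorem 4.1.** *Suppose that Assumption 3.7 holds, that $\deg f\le d$, and that $f^\star>-\infty$.*

(i) *If $f-f^\star+1$ satisfies a Harnack inequality, then $f_m^{\rm mul}\uparrow f^\star$. Otherwise $f_m^{\rm mul}=-\infty$ for all $m$.*

(ii) *$f_m^{\rm mul}=f^\star$ for some $m$ if and only if $f-f^\star$ satisfies a Harnack inequality.*

(iii) *There is an order $m$, depending only on $q$ and $d$, such that $f_m^{\rm mul}=f^\star$ whenever $f$ is quasi-concave on $\mathbf K$.*

*Proof.* Adding a nonnegative constant to a polynomial preserves (1.2), with the same $L$.

(i) For $r<f^\star$, the ratio of $f-r$ to $f-f^\star+1$ lies between two positive constants on $\mathbf K$. So these polynomials all satisfy Harnack inequalities, or none does. In the first case, Theorem 3.8 shows that every $r<f^\star$ is feasible at some order. The multiplier is positive at $u$, so it can be normalized. Conversely, if some $r$ is feasible, then $r\le f^\star$ and $f-r$ satisfies a Harnack inequality. So does $f-(r-1)$, and we are in the first case.

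(ii) Suppose that $f-f^\star$ satisfies (1.2). Then so does $f-r$ for every $r<f^\star$, with the same $L$. By Theorem 3.8, all these $r$ are feasible at one order $m\le ML^M$.

Conversely, let $f_m^{\rm mul}=f^\star$, where we may take $m\ge2$. Choose feasible values $r_j\to f^\star$. By Theorem 3.8, each $f-r_j$ satisfies (1.2) with $L=(m+1)^d$. Let $j\to\infty$.

(iii) By the proof of (ii), it suffices to bound the Harnack constant of $f-f^\star$ in terms of $d$. Let $x,y\in\mathbf K$ and $\varphi(s)=f(x+s(y-x))-f^\star$. We may assume that $\varphi(0)>\varphi(1/2)$. For $s\in[1/2,1]$, quasi-concavity gives $\varphi(1/2)\ge\min\{\varphi(0),\varphi(s)\}$. Hence $0\le\varphi\le\varphi(1/2)$ on $[1/2,1]$. The extremal property of the Chebyshev polynomial $T_d$ now gives $\varphi(0)\le T_d(3)\varphi(1/2)$. ∎

Part (iii) needs no compactness and no nondegeneracy of the minimizers. The order does not depend on the coefficients of $f$ or $G$.

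### 4.2. Comparing with scalar and Hermitian certificates

In the first two examples,
$$G(t,s)=\begin{bmatrix}1&t\\ t&s\end{bmatrix},\qquad\delta=\det G=s-t^2,\qquad\mathbf K=\{\delta\ge0\}.$$

**Example 4.2** (products of scalar inequalities do not suffice). The polynomial $\delta$ is concave and nonnegative on $\mathbf K$, so it satisfies (1.2) with $L=2$. On the parabola $\delta=0$ we have $v^{\mathsf T}Gv=(v_1+v_2t)^2$. So a nonzero nonnegative combination of products of polynomials $v^{\mathsf T}Gv$ restricts to a nonzero polynomial on the parabola. It is therefore never a multiple of $\delta$. Thus Theorem 3.8 fails if the $\Lambda_k$ are restricted to sums of Kronecker products of $q\times q$ PSD matrices.

**Example 4.3** (the multiplier cannot be required to lie in the cone). On the nonnegative orthant, Handelman's multiplier can be chosen with nonnegative coefficients [7, 14]. This has no matrix analogue. Let
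$$f=t^6-t^3\delta+\delta^2+\delta^3 .$$
On $\mathbf K$ we have $|t^3\delta|\le(t^6+\delta^2)/2$ and $s^3/4\le t^6+\delta^3\le s^3$. Hence
$$\tfrac18(s^3+\delta^2)\le f\le\tfrac32(s^3+\delta^2).$$
Since $s$ and $\delta$ are concave and nonnegative on $\mathbf K$, the polynomial $f$ satisfies (1.2) with $L=96$. By Theorem 3.8, $pf\in\mathcal H(G)$ for some $p\ne0$. We show that no such $p$ lies in $\mathcal H(G)$.

We have $G=E\operatorname{diag}(1,\delta)E^{\mathsf T}$ with $E=\left[\begin{smallmatrix}1&0\\t&1\end{smallmatrix}\right]$. So every element of $\mathcal H(G)$ has the form $\sum_j\delta^j\sigma_j(t)$, where each $\sigma_j$ is a sum of squares. Give $t$ weight $1$ and $\delta$ weight $3$. The lowest term of a nonzero $\sigma_j$ has even degree. So the part of lowest weight of any nonzero element of $\mathcal H(G)$ is even in $t$.

Parts of lowest weight multiply. That of $f$ is $t^6-t^3\delta+\delta^2$, which is not even in $t$. Hence $p$ and $pf$ cannot both be nonzero elements of $\mathcal H(G)$.

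**Example 4.4** (failure for Hermitian pencils). Let $a,b,s$ be real variables, and put
$$\zeta=a+ib,\qquad G=\begin{bmatrix}1&\bar\zeta\\ \zeta&s\end{bmatrix},\qquad\delta=s-|\zeta|^2.$$
Define $\mathcal H(G)$ by the expressions $\operatorname{tr}(\Lambda_kG^{\otimes k})$ with Hermitian PSD coefficients. The polynomial $f=s-b^2=\delta+a^2$ is concave and nonnegative on $\{G\succeq0\}$, so it satisfies (1.2).

As in Example 4.3, every element of $\mathcal H(G)$ has the form $\sum_j\delta^j\sigma_j$. Now each $\sigma_j$ is a sum of terms $|P(\zeta)|^2$ with $P\in\mathbb C[\zeta]$. Suppose that a nonzero multiple of $f$ has this form. Comparing the lowest powers of $\delta$, in the coordinates $(a,b,\delta)$, shows that $a^2$ divides a nonzero $\sigma_j$. All polynomials $P$ occurring in this $\sigma_j$ then vanish on the imaginary axis, so they are zero. This is a contradiction. Real symmetry is therefore essential in Theorem 3.8.

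## 5. Conclusions

We have shown that sectorial matrices are the only obstruction to Kronecker-power certificates of infeasibility for a real PMI. No compactness or dilation is needed, and for fixed size and degree the order of the certificate is polynomial in the inverse angle. The same theorem covers polynomials with nonnegative coefficients and the Krivine–Stengle Positivstellensatz. On strictly feasible spectrahedra without lines, the existence of a certificate with a multiplier reduces to a real midpoint inequality. This inequality also decides convergence and exactness of the associated relaxations.

Three questions remain. The first is the true dependence of the order on $\theta$: our lower bound is linear in $1/\theta$, while the exponent in the upper bound is not explicit. The second is to characterize the quotients of two elements of $\mathcal H(G)$. By Example 4.3, this requires more than a Harnack inequality. The third is to find the right criterion for Hermitian pencils, where Varolin's theorem [31] is a natural starting point.

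## References

[1] E. Artin, *Über die Zerlegung definiter Funktionen in Quadrate*, Abh. Math. Sem. Univ. Hamburg 5 (1927).

[2] R. Berr and T. Wörmann, *Positive polynomials on compact sets*, Manuscripta Math. 104 (2001).

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] M. Christandl, R. König, G. Mitchison and R. Renner, *One-and-a-half quantum de Finetti theorems*, Comm. Math. Phys. 273 (2007).

[5] J. Cimprič, *Real algebraic geometry for matrices over commutative rings*, J. Algebra 359 (2012).

[6] D. R. Curtiss, *Recent extensions of Descartes' rule of signs*, Ann. of Math. 19 (1918).

[7] V. de Angelis and S. Tuncel, *Handelman's theorem on polynomials with positive multiples*, in Codes, Systems, and Graphical Models, Springer, 2001.

[8] P. J. C. Dickinson and J. Povh, *On an extension of Pólya's Positivstellensatz*, J. Global Optim. 61 (2015).

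[9] T. H. Dinh, M. T. Ho and C. T. Le, *Positivstellensätze for polynomial matrices*, Positivity 25 (2021).

[10] M. Einsiedler and S. Tuncel, *When does a polynomial ideal contain a positive polynomial?*, J. Pure Appl. Algebra 164 (2001).

[11] T. Fritz, *A generalization of Strassen's Positivstellensatz*, arXiv:1810.08667.

[12] F. Guo, *Non-SOS Positivstellensätze for semi-algebraic sets defined by polynomial matrix inequalities*, arXiv:2509.01159.

[13] F. Guo and J. Wang, *Positivstellensätze for polynomial matrices with universal quantifiers*, arXiv:2501.03470.

[14] D. Handelman, *Positive polynomials and product type actions of compact groups*, Mem. Amer. Math. Soc. 54 (1985), no. 320.

[15] D. Handelman, *Representing polynomials by positive linear functions on compact convex polyhedra*, Pacific J. Math. 132 (1988).

[16] O. Heijmans-Kuryatnikova, J. C. Vera and L. F. Zuluaga, *Degree bounds for Positivstellensätze of general semialgebraic sets*, arXiv:2605.15821.

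[17] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoret. Comput. Sci. 24 (1983).

[18] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[19] G. Kempf and L. Ness, *The length of vectors in representation spaces*, in Algebraic Geometry, Lecture Notes in Math. 732, Springer, 1979.

[20] J.-L. Krivine, *Anneaux préordonnés*, J. Analyse Math. 12 (1964).

[21] H. Lombardi, D. Perrucci and M.-F. Roy, *An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem*, Mem. Amer. Math. Soc. 263 (2020).

[22] D. Luna, *Adhérences d'orbite et invariants*, Invent. Math. 29 (1975).

[23] H. Poincaré, *Sur les équations algébriques*, C. R. Acad. Sci. Paris 97 (1883).

[24] M. Putinar, *Positive polynomials on compact semi-algebraic sets*, Indiana Univ. Math. J. 42 (1993).

[25] D. Quillen, *On the representation of Hermitian forms as sums of squares*, Invent. Math. 5 (1968).

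[26] C. W. Scherer and C. W. J. Hol, *Matrix sum-of-squares relaxations for robust semi-definite programs*, Math. Program. 107 (2006).

[27] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Math. Ann. 289 (1991).

[28] K. Schmüdgen and M. Schötz, *Positivstellensätze for semirings*, arXiv:2207.02748.

[29] G. Stengle, *A Nullstellensatz and a Positivstellensatz in semialgebraic geometry*, Math. Ann. 207 (1974).

[30] J. Tevelev, *Compactifications of subvarieties of tori*, Amer. J. Math. 129 (2007).

[31] D. Varolin, *Geometry of Hermitian algebraic functions. Quotients of squared norms*, Amer. J. Math. 130 (2008).

[32] D. Wang, W. Chen, S. Z. Khong and L. Qiu, *On the phases of a complex matrix*, Linear Algebra Appl. 593 (2020).
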